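# Consensus SGD on a Given Feature Distribution: The Covariance Does Not Determine the Speedup

Claude

*Autonomous unpublished manuscript*

**Abstract.** Data-dependent guarantees for consensus stochastic gradient descent (SGD) with linear predictors have been stated through the spectral norm of the feature covariance. We ask what actually sets the rate when the features are fixed and only the labels and the Lipschitz loss are adversarial. The answer is an offset Rademacher complexity of the set of possible mean gradients, measured in the heat kernel of the network. For every feature distribution, it gives the rate up to absolute constants on the complete graph at any communication frequency. With communication at every step, it gives the rate up to logarithmic factors on any graph with lazy weights. Two data sets with the same covariance can have speedups $\sqrt d$ and $d$, and the spectral norm can rank data sets in the wrong order.

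## 1 Introduction

Consider $m$ networked machines that minimize

$$J(w)=\mathbb E\,\ell(\langle w,x\rangle;y)+\frac\mu2\|w\|^2 ,$$

where $\ell$ is convex and $L$-Lipschitz but possibly nonsmooth. Each machine alternates stochastic subgradient steps with averaging over its neighbors. Bijral, Sarwate and Srebro [1] bounded the error after $T$ steps by

$$\left(\frac1m+\frac{100\sqrt{m\rho^2}\,\log T}{1-\sqrt{\lambda_2}}\right)\frac{L^2\log T}{\mu T}.$$

Here $\rho^2$ is the spectral norm of $\mathbb E[xx^\top]$ and $\lambda_2$ is the second eigenvalue of the weight matrix. They concluded that data with small $\rho$, sparse data in particular, are easier to distribute.

Even the best bound in terms of $\rho$ would describe only the hardest data set with that value of $\rho$. We ask instead: *given the features, how much can the network gain on them?*

**Main Results.** Theorem 1 answers this for every feature distribution with a single quantity, which enters both an upper and a lower bound. On the complete graph with unit-norm features, the speedup over one machine is of order

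$$\min\{m,\;1/\mathbb E|\langle x,x'\rangle|\},$$

where $x,x'$ are independent examples. Theorem 2 gives the corresponding formula at every communication frequency.

The table shows the speedup at which large networks saturate (Theorems 2 and 4). Both rows have second-moment matrix $I/d$.

| Features | Ring | 2D torus | $k$D torus, $k\ge3$ | Complete graph |
|---|---|---|---|---|
| Dense: uniform on $\{\pm d^{-1/2}\}^d$ | $d^{1/3}$ | $\sqrt{d/\log d}$ | $\sqrt d$ | $\sqrt d$ |
| One-hot: uniform on $e_1,\dots,e_d$ | $d^{1/3}$ | $\sqrt d$ | $d^{k/(k+2)}$ | $d$ |

**Related Work.** The algorithm is primal averaging [2] with the step size of Pegasos [3]. Besides [1], the closest works concern mini-batching. Takáč et al. [4] control the batch size by the spectral norm. Yin et al. [5] use gradient diversity and show tightness on a constructed objective. Sparsity conditions also give upper bounds for asynchronous SGD [6].

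For nonsmooth decentralized problems, the optimization bounds of [7–9] hold over classes of objectives and do not distinguish the two rows above. Neglia et al. [10] refine upper bounds through the variability of the subgradients. For smooth objectives the network affects only lower-order terms [11], which have been described using its whole spectrum [12, 13]. In our setting it affects the leading term. We know of no earlier matching bounds for this algorithm that hold for each feature distribution.

We borrow several ideas. Offset Rademacher complexities were developed for regression by Liang, Rakhlin and Sridharan [14]. Comparing a node with a neighborhood average, as in Theorem 4, follows [12]. Proposition 5 uses noise to create bias at an asymmetric minimum, as in [15]. Theorem 1(c) is an elementary form of the analyticity of symmetric Markov semigroups [16].

**Limitation.** We study one algorithm with its standard step size. The general lower bounds concern the errors of its iterates when all nodes sample from the same distribution. For the averaged output we prove a general upper bound and a separating example. For repeated passes over disjoint shards we prove only an upper bound.

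## 2 Model

The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants unless stated otherwise. For a matrix, $\|M\|_1$ is the largest absolute column sum.

**Data model.** Let $\mathcal D$ be a distribution on the unit ball of $\mathbb R^d$, and let $x,x'\sim\mathcal D$ be independent. The matrix $\Sigma=\mathbb E[xx^\top]\ne0$ has eigenvalues $s_1\ge s_2\ge\cdots$. Put

$$\rho^2=s_1,\qquad \sigma^2=\operatorname{tr}\Sigma,\qquad \chi=\mathbb E|\langle x,x'\rangle| .$$

The *zonoid* of $\mathcal D$ and its support function are

$$Z=\{\mathbb E[\alpha(x)x]:|\alpha|\le1\},\qquad |u|_{\mathcal D}=\mathbb E|\langle u,x\rangle|=\max_{h\in Z}\langle h,u\rangle .$$

The set $Z$ is compact, convex and symmetric. It contains every subgradient of every expected 1-Lipschitz loss. Let $\kappa=\max_{h\in Z}\|h\|$. Expanding $\|h\|^2$ and using $\mathbb E\langle x,x'\rangle^2=\|\Sigma\|_F^2$ gives

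$$\kappa^2\le\min\{\rho^2,\chi\},\qquad \rho^4\le\|\Sigma\|_F^2\le\chi\le\|\Sigma\|_F\le\rho. \tag{1}$$

**Network Model.** There are $m\ge2$ nodes. The weight matrix $P$ is symmetric, stochastic and positive semidefinite, with spectral gap $\gamma>0$. As in [1], independently at each time, $P(t)=P$ with probability $\nu\in(0,1]$ and $P(t)=I$ otherwise. We call this sequence the *schedule*. Let $\Pi=\mathbf 1\mathbf 1^\top/m$ and

$$\Lambda=\sum_{s\ge0}\|P^s(I-P)\|_1,\qquad \tau=\sum_{s\ge0}\|P^s-\Pi\|_1 .$$

Always $1\le\tau\lesssim(\log m)/\gamma$. The complete graph means $P=\Pi$, for which $\tau\le2$.

**Sampling Model and Algorithm.** At each time, node $i$ draws an independent example $(x_i(t),y_i(t))$ with feature law $\mathcal D$. Starting from $w_i(1)=0$, it computes

$$v_i(t)\in\partial\ell(\langle w_i(t),x_i(t)\rangle;y_i(t))\,x_i(t),\qquad w_i(t+1)=\sum_jP_{ij}(t)w_j(t)-\frac{v_i(t)+\mu w_i(t)}{\mu t}.$$

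This is the update of [1], whose output is $\hat w_i(T)=\frac1T\sum_{t\le T}w_i(t)$.

**Problem.** Let $w^*$ minimize $J$. We measure the constant in front of the rate $L^2/(\mu t)$:

$$\mathcal E_T=\frac{\mu}{L^2}\,\sup\ \frac1{mT}\sum_{i=1}^m\sum_{t=1}^T(t-1)\,\mathbb E[J(w_i(t))-J(w^*)].$$

The supremum is over convex $L$-Lipschitz losses and conditional laws of the label, with $\mathcal D$ fixed. A bound on $\mathcal E$ means a bound on all limit points of $\mathcal E_T$. One machine has $\mathcal E\asymp\sigma^2$, so the *speedup* is $\sigma^2/\mathcal E$.

## 3 Convergence and Implications

Fix a horizon $H$ and consider arrays $r=(r_i(t))_{i\le m,\,t\le H}$ of vectors in $\mathbb R^d$. Inner products, squared norms and $|\cdot|_{\mathcal D}$ of arrays are sums over their entries. Define the response of the network to an input $r$ by

$$(Ar)(1)=0,\qquad (Ar)(t+1)=P(t)(Ar)(t)+r(t).$$

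On times $1,\dots,H$, put $K=A+A^\top+2I$ and $\|r\|_K^2=\langle r,Kr\rangle$. We show below that $K\succeq0$. When $\nu=1$, the block of $K$ at times $t\ne s$ is the heat kernel $P^{|t-s|-1}$.

Let $\xi$ have independent entries distributed as $\epsilon x$, where $\epsilon$ is an independent uniform sign. Define

$$\Phi(r)=\max_{h:\ h_i(t)\in Z}\big[2\langle h,Kr\rangle-\|h\|_K^2\big],\qquad R_H=\frac{\mathbb E\,\Phi(\xi)}{mH},\qquad R=\sup_H R_H .$$

The expectation includes the schedule. The quantity $R$ involves no loss, labels or iterates.

**Theorem 1.** *Let $\delta_T=16(1+\log T)^2/(\nu^2\gamma^2T)$. For every $\mathcal D$:*

*(a) $\mathcal E_T\le\sigma^2/m+30R+11\delta_T$.*

*(b) $\mathcal E_T\ge\sigma^2/(4m)$ for $T\ge2$. If $\nu=1$ and $T\ge2H$, then also*

$$\mathcal E_T\ge\frac{R_H}{176+64\Lambda}-\delta_T .$$

*(c) If $P$ is lazy, meaning that all $P_{ii}\ge1/2$, then $\Lambda\lesssim\log m\cdot\log(m/\gamma)$.*

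*Remark 1.* For $\nu=1$ and lazy weights, $\mathcal E$ therefore equals $\sigma^2/m+R$ up to a logarithmic factor that depends on neither the data nor the dimension. The lower bounds use the same two problems for every $\mathcal D$. Both are least absolute deviation regressions with labels independent of the features.

*Remark 2.* Convexity and summation by parts turn (a) into a bound for the averaged output:

$$\frac1m\sum_i\mathbb E[J(\hat w_i(T))-J(w^*)]\le\frac{L^2}{\mu T}\left[\Big(\frac{\sigma^2}m+30R\Big)\log T+O(\nu^{-2}\gamma^{-2})\right]. \tag{2}$$

## 4 Limiting Communication

On a well-connected network, $R$ reduces to a function of the number of steps between communications. Let $S_b$ be a sum of $b$ independent copies of $\epsilon x$, and put

$$\phi(b)=\mathbb E\max_{h\in Z}\big[2\langle h,S_b\rangle-b\|h\|^2\big].$$

**Theorem 2.** *Let $b=\lfloor1/\nu\rfloor$. For every $\mathcal D$ and every $T\ge2b$,*

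$$R\le\frac{2\sigma^2}m+(46+15\tau)\,\phi(b),\qquad \mathcal E_T\ge\frac{\phi(b)}{176e}-\delta_T .$$

*In particular, on the complete graph $\mathcal E\asymp\sigma^2/m+\phi(b)$.*

**Proposition 3.** *For every $\mathcal D$ we have $\chi\le\phi(1)\le2\chi$ and*

$$\phi(b)\le\sum_{j\le b}s_j+2\Big(b\sum_{j>b}s_j^2\Big)^{1/2}. \tag{3}$$

*Dense features $x=\sum_j\pm\sqrt{s_j}\,e_j$ with independent signs attain (3) up to an absolute constant. One-hot features with $\mathbb P(x=e_j)=s_j$ have*

$$\phi(b)\asymp\sum_js_j\min\{1,bs_j\}.$$

*Remark 3.* Three cases on the complete graph show what the covariance misses.

**Case (a): equal covariance.** Take $\Sigma=I/d$ and $\nu=1$. The speedup is of order $\min\{m,\sqrt d\}$ for dense features and $\min\{m,d\}$ for one-hot features. The limit comes from each node's latest gradient, which the update leaves unaveraged.

**Case (b): communication needed.** For the same pair, a speedup of order $m$ requires, and is achieved by, $b\lesssim d/m^2$ for dense features and $b\lesssim d/m$ for one-hot features.

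**Case (c): reversed order.** Take one-hot features with $s_1=d^{-1/2}$ and the remaining mass spread evenly. Their spectral norm is $\sqrt d$ times that of the dense features in Case (a). Yet $\chi\asymp1/d$, so their limiting speedup is larger by a factor of order $\sqrt d$. Both ends of the range $\rho^4\le\chi\le\rho$ thus occur.

## 5 Sparse Networks

Let $q_s=\operatorname{tr}(P^s)/m$ be the mean return probability, and let $G_n=\sum_{s<n}q_{2s}$.

**Theorem 4.** *Let $\nu=1$. For every $\mathcal D$ and $P$,*

$$\mathcal E\lesssim\min_{n\ge1}\Big[q_{2n}+\min\big\{n\chi,\ \|\Sigma\|_F\sqrt{G_n}\big\}\Big]. \tag{4}$$

*Let $P$ be the lazy simple random walk on a $k$-dimensional torus with equal sides, and let $d\ge2$. For the two distributions in the table, the speedup is the minimum of $m$ and the tabulated value, up to constants depending only on $k$.*

*Remark 4.* The bound (4) contains no spectral gap. For these two distributions, sparsity gains nothing on a ring, a factor $\sqrt{\log d}$ in the plane, and a power of $d$ from three dimensions on.

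## 6 Averaged Output and Finite Data

Averaging the iterates does not remove the separation.

**Proposition 5.** *Let $P=\Pi$, $\nu=1$ and $m\ge d\ge d_0$, where $d_0$ is an absolute constant. For large $T$, the worst case of $\frac1m\sum_i\mathbb E[J(\hat w_i(T))-J(w^*)]$ is of order $\frac{L^2\log T}{\mu T\sqrt d}$ for the dense features in the table. It is $O\big(\frac{L^2\log T}{\mu Td}\big)$ for the one-hot features.*

The statistic $\chi$ also controls the sampling model of [1].

**Proposition 6.** *Split $N$ examples with empirical feature law $\mathcal D$ uniformly at random into $m$ equal shards. Let each node sample from its own shard with replacement, and let $J$ be the empirical objective. Then*

$$\mathcal E_T\lesssim\frac{\sigma^2}m+\frac\tau\nu\Big(\chi+\frac{m\sigma^2}N\Big)+\delta_T .$$

For $\nu=1$ and shards of size at least $1/\rho^2$, as in [1], this replaces the network term $\sqrt m\,\rho\log T/\gamma$ by $(\chi+\rho^2)\log m/\gamma$.

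## 7 Discussion and Implications

The covariance determines the mean square of $\langle x,x'\rangle$. A nonsmooth loss responds to its mean absolute value, which is much smaller when most pairs of examples do not overlap. This is an advantage of sparse data that the spectrum does not record. The statistic $\chi$ can be estimated from random pairs of unlabeled examples before training.

We do not know whether $\Lambda$ can be removed from Theorem 1(b). Matching bounds for every $\mathcal D$ also remain open for the averaged output and for disjoint shards.

## 8 Appendix

By rescaling we take $L=\mu=1$ in all proofs. We use $|u|_{\mathcal D}\le\|u\|$ for vectors, $|h|_{\mathcal D}\le\kappa^2$ for $h\in Z$, and $|Mr(t)|_{\mathcal D}\le\|M\|_1|r(t)|_{\mathcal D}$.

We also need a moment bound. Let $X$ be a sum of independent symmetric variables bounded by $\eta$, with total variance $V$. Then $\mathbb EX^4\le3V^2+\eta^2V$, so Hölder's inequality gives

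$$\mathbb E|X|\ge V/\sqrt{3V+\eta^2}. \tag{5}$$

For a weighted sum of independent signs, $\mathbb EX^4\le3V^2$ and (5) holds with $\eta=0$.

## 9 Proof of Theorem 1

The proof has three main steps.

- The rescaled iterates are the network response to the gradients, up to a small error.
- For any loss, symmetrization bounds the error by $\Phi(\xi)$.
- No feedback with values in $Z$ can keep the response to $\xi$ much below $R$. The absolute loss supplies such a feedback and is charged for the size of the response.

### 9.1 The quadratic form

Let $Y=Ar$. Since $P(t)^2+(I-P(t))^2\preceq I$,

$$\begin{aligned}\|Y(t+1)\|^2&=\|P(t)Y(t)\|^2+2\langle Y(t),r(t)\rangle-2\langle(I-P(t))Y(t),r(t)\rangle+\|r(t)\|^2\\&\le\|Y(t)\|^2+2\langle Y(t),r(t)\rangle+2\|r(t)\|^2 .\end{aligned}$$

Summing over $t$ gives

$$\|(Ar)(H+1)\|^2\le\|r\|_K^2. \tag{6}$$

Hence $K\succeq0$ and $2\langle h,Ka\rangle-\|h\|_K^2\le\|a\|_K^2$. For every array $a$ it follows that

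$$\Phi(\xi)\le\|a\|_K^2+2|K(\xi-a)|_{\mathcal D}. \tag{7}$$

Taking $a=\xi$ gives $R\le2\sigma^2$. For $H=1$ we have $K=2I$, so $R\ge R_1\ge2(2\chi-\kappa^2)\ge2\kappa^2$.

### 9.2 Network error bound

Stack the iterates as $W(t)$. Put $U(t)=(t-1)W(t)$ and $\Delta=U+Av$. Write $[X]=(\mathbb E\|X\|^2/m)^{1/2}$, $\beta=\nu\gamma/4$ and $\varepsilon_T=(1+\log T)/\beta^2$.

**Lemma 7.** *We have $\Pi\Delta(t)=0$, $\ [(I-\Pi)U(t)]\le1/\beta$, and $\sum_{t\le T}[\Delta(t)]\le\varepsilon_T$.*

*Proof.* The update gives

$$U(t+1)=P(t)U(t)-(I-P(t))W(t)-v(t). \tag{8}$$

For $t\ge2$, the matrix acting on $U(t)$ is $P(t)-(I-P(t))/(t-1)$, which has norm at most 1. So $[U(t)]\le2$ for $t\le3$.

If $t\ge3$ and $P(t)=P$, the eigenvalues of this matrix on $\mathbf 1^\perp$ lie in $[-1/2,1-\gamma]$. Its expected squared norm on $\mathbf 1^\perp$ is therefore at most $1-\nu\gamma/2\le(1-\beta)^2$. Since $P(t)$ is independent of the past,

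$$[(I-\Pi)U(t+1)]\le(1-\beta)[(I-\Pi)U(t)]+1 .$$

This proves the second claim.

Next, $\Delta(1)=\Delta(2)=0$ and $\Delta(t+1)=P(t)\Delta(t)-(I-P(t))W(t)$. Thus $\Pi\Delta=0$ and

$$[\Delta(t+1)]\le(1-\beta)[\Delta(t)]+\frac1{\beta(t-1)}\qquad(t\ge2).$$

Summing proves the last claim. ∎

### 9.3 Upper bound

Write $J(w)=F(w)+\frac12\|w\|^2$, so that $-w^*\in\partial F(w^*)\subseteq Z$. Let $\mathbb E_t$ condition on the whole schedule and on all examples before time $t$. Define

$$g_i(t)=\mathbb E_tv_i(t)+w^*\in2Z,\qquad \zeta_i(t)=v_i(t)-\mathbb E_tv_i(t),\qquad z_i(t)=(t-1)(w_i(t)-w^*).$$

Then $z=-A(g+\zeta)+\Delta$. Since $\mathbb E_tv_i(t)\in\partial F(w_i(t))$, monotonicity gives $\langle g_i(t),z_i(t)\rangle\ge0$. For $t\ge2$, convexity gives

$$(t-1)[J(w_i(t))-J(w^*)]\le\langle g_i(t),z_i(t)\rangle+\frac{\|z_i(t)\|^2}{2(t-1)}. \tag{9}$$

Fix a horizon $H$. Because $g(t)$ is determined before $\zeta(t),\zeta(t+1),\dots$ are drawn, $\mathbb E\langle g,A\zeta\rangle=\mathbb E\langle g,K\zeta\rangle$. Also $\langle g,Ag\rangle=\frac12\|g\|_K^2-\|g\|^2$. Choosing $h=-g/2$ in $\Phi$, we obtain

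$$\begin{aligned}\mathbb E\langle g,z\rangle+\tfrac14\mathbb E\|g\|_K^2&=\mathbb E\big[-\langle g,K\zeta\rangle-\tfrac14\|g\|_K^2+\|g\|^2+\langle g,\Delta\rangle\big]\\&\le\mathbb E\Phi(\zeta)+4mH\kappa^2+2m\varepsilon_H .\end{aligned}$$

Let $f$ be convex and let $\alpha\in[-1,1]$ be a function of one example. With primes denoting an independent copy,

$$\mathbb Ef(\alpha x-\mathbb E\alpha x)\le\mathbb Ef(\epsilon(\alpha x-\alpha'x'))\le\mathbb Ef(2\epsilon\alpha x)\le\mathbb Ef(2\epsilon x).$$

Apply this to the convex function $\Phi$ one entry at a time, from the last time to the first. At each step, condition on the schedule, the other examples not yet replaced, and the replacements already made. This gives $\mathbb E\Phi(\zeta)\le\mathbb E\Phi(2\xi)$. Since $Z/2\subseteq Z$, we also have $\Phi(2\xi)\le4\Phi(\xi)$. With $2\kappa^2\le R$,

$$\mathbb E\langle g,z\rangle+\tfrac14\mathbb E\|g\|_K^2\le6mHR+2m\varepsilon_H. \tag{10}$$

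Both terms on the left are nonnegative.

Next, $\Pi z(H+1)=-\Pi(Ag)(H+1)-\sum_{t\le H}\Pi\zeta(t)$, and the last sum has second moment at most $H\sigma^2$. Also $(I-\Pi)z=(I-\Pi)U$. By (6), Lemma 7 and (10),

$$\frac{\mathbb E\|z(H+1)\|^2}{2mH}\le\frac{\mathbb E\|g\|_K^2}{mH}+\frac{\sigma^2}m+\frac1{2\beta^2H}\le24R+\frac{\sigma^2}m+\frac{9\varepsilon_H}H. \tag{11}$$

Average (9), using (10) at $H=T$ and (11) at $H=1,\dots,T-1$. This proves (a).

### 9.4 A lower bound for every feedback rule

**Lemma 8.** *Let $P(t)=P$ for all $t$, where $P=I$ is allowed. Let each $g_i(t)\in Z$ be a function of $\xi(1),\dots,\xi(t-1)$, and put $Y=A(\xi+g)$. Then*

$$mHR_H\le(18+8\Lambda)\sum_{t=2}^{H+1}\mathbb E|Y(t)|_{\mathcal D}+4H\,\mathbb E|Y(H+1)|_{\mathcal D}.$$

*Proof.* Let $r=\xi+g$. The entry of $(A^\top+I)\xi$ at time $t$ is centered and independent of $g(t)$. Hence

$$\mathbb E\|g\|_K^2=2\mathbb E\langle g,(A^\top+I)g\rangle=2\mathbb E\langle g,(A^\top+I)r\rangle\le2\mathbb E|(A^\top+I)r|_{\mathcal D}.$$

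Using (7) with $a=-g$,

$$mHR_H\le2\,\mathbb E|(A+I)r|_{\mathcal D}+4\,\mathbb E|(A^\top+I)r|_{\mathcal D}. \tag{12}$$

Let $V=\sum_{t=2}^{H+1}|Y(t)|_{\mathcal D}$. Then $|Ar|_{\mathcal D}\le V$. Since $r(t)=Y(t+1)-PY(t)$, also $|r|_{\mathcal D}\le2V$. For $t<H$, summation by parts gives

$$(A^\top r)(t)=P^{H-1-t}Y(H+1)-PY(t+1)+\sum_{s=t+2}^HP^{s-2-t}(I-P^2)Y(s),$$

while $(A^\top r)(H)=0$. Therefore $|A^\top r|_{\mathcal D}\le H|Y(H+1)|_{\mathcal D}+(1+2\Lambda)V$. Substitute these three bounds into (12). ∎

### 9.5 The hard problems

Let $\ell(u;y)=|u-y|$ and $\theta\in[0,1/2]$. The label is independent of $x$. It equals $0$ with probability $\theta$, and is otherwise uniform on $\pm2\sqrt m$.

For $t\ge2$ the matrix $P(t)-I/t$ has norm at most $1-1/t$. Induction gives $\|W(t)\|\le\sqrt m$. On the ball of that radius,

$$J(w)-J(0)=\theta|w|_{\mathcal D}+\tfrac12\|w\|^2,$$

so $w^*=0$.

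If $\theta=0$, the gradients are independent copies of $\epsilon x$. The node average $\bar w(t)$ then has $\mathbb E\|\bar w(t)\|^2=\sigma^2/(m(t-1))$ for $t\ge2$. This gives $\mathcal E_T\ge\sigma^2/(4m)$.

For general $\theta$, put $u_t=\mathbb E|(Av)(t)|_{\mathcal D}/m$. By Lemma 7,

$$\mathcal E_T\ge\frac\theta T\sum_{t\le T}u_t-\delta_T. \tag{13}$$

To apply Lemma 8, generate each example as follows. Draw $\xi_i(t)=\epsilon x$ and an independent $x'\sim\mathcal D$. With probability $1-\theta$ use the example $(x,-2\sqrt m\,\epsilon)$, whose gradient is $\xi_i(t)$. Otherwise use $(x',0)$.

Fix the schedule and a window of times $t_0+1,\dots,t_0+H$. Let $\mathcal G$ be generated by the variables $\xi$ in this window. Inside the window,

$$\mathbb E[v_i(t)\mid\mathcal G]=(1-\theta)\xi_i(t)+\theta\psi_i(t),$$

where $\psi_i(t)\in Z$ depends only on window variables before time $t$. Before the window, this conditional expectation is constant.

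The *odd part* of a function $f(\xi)$ is $(f(\xi)-f(-\xi))/2$. Let $Y(t)$ be the odd part of $\mathbb E[(Av)(t_0+t)\mid\mathcal G]$, divided by $1-\theta$. Then $Y(1)=0$ and

$$Y(t+1)=P(t_0+t)Y(t)+\xi(t_0+t)+g(t).$$

Here $g_i(t)$ is $\theta/(1-\theta)$ times the odd part of $\psi_i(t_0+t)$. It lies in $2\theta Z\subseteq Z$ and depends only on earlier variables. By Jensen's inequality and the symmetry of $\xi$, still conditionally on the schedule,

$$\mathbb E|Y(t)|_{\mathcal D}\le2\,\mathbb E|(Av)(t_0+t)|_{\mathcal D}. \tag{14}$$

Now take $\nu=1$ and $\theta=1/2$. Lemma 8 yields

$$R_H\le\frac{36+16\Lambda}H\sum_{t=2}^{H+1}u_{t_0+t}+8u_{t_0+H+1}. \tag{15}$$

Summing over $t_0=0,\dots,T-H-1$ gives $(T-H)R_H\le(44+16\Lambda)\sum_{t\le T}u_t$. With (13) and $T\ge2H$, this proves (b).

### 9.6 Bound for $\Lambda$

Fix a node $j$, a vector $a\in\{\pm1\}^m$ and an integer $n\ge1$. Let

$$f(\theta)=a^\top(P+\theta(I-P))^ne_j .$$

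For real $|\theta|\le1$, laziness makes the matrix stochastic, so $|f|\le1$. For complex $|\theta|\le1$, the matrix is normal with eigenvalues in the unit disc, so $|f|\le\sqrt m$. The Taylor coefficients of $f$ are therefore at most $\sqrt m$ in modulus.

The truncation of $f$ at degree $l=\lceil\log_2\sqrt m\rceil$ is then bounded by 2 on $[-1/2,1/2]$. Bernstein's inequality states that a polynomial $p$ of degree at most $l$ satisfies $|p'(0)|\le l\max_{[-1,1]}|p|$. After rescaling it gives $|f'(0)|\le4l$. Combining this with the spectral bound,

$$\|P^{n-1}(I-P)\|_1\le\min\{4l/n,\ \sqrt m\,(1-\gamma)^{n-1}\}.$$

Sum the first bound up to $n=\lceil\gamma^{-1}\log(\sqrt m/\gamma)\rceil$ and the second beyond it. This proves (c). ∎

## 10 Proof of Theorem 2

### 10.1 Lower bound

Use Section 9.5 with $\theta=1/2$ and $H=b$. With probability $(1-\nu)^{b-1}\ge1/e$, the matrices $P(t_0+2),\dots,P(t_0+b)$ all equal $I$. The matrix $P(t_0+1)$ is irrelevant because $Y(1)=0$.

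On this event Lemma 8 applies with $P=I$ and $\Lambda=0$. At each node $K=\mathbf 1\mathbf 1^\top+I$. Restricting $h$ to be constant in time shows that the corresponding $R_b$ is at least $\phi(b)$.

Averaging (14) over the schedule now gives (15) with $\Lambda=0$ and with $\phi(b)/e$ on the left. Sum over $t_0$ as before.

### 10.2 Properties of $\phi$

The maximizer $p$ in $\phi(n)$ is the projection of $S_n/n$ onto $Z$. It is an odd function of $S_n$, hence centered. Its optimality condition is $\langle p,S_n-np\rangle=|S_n-np|_{\mathcal D}$, so

$$\phi(n)=n\,\mathbb E\|p\|^2+2\,\mathbb E|S_n-np|_{\mathcal D}. \tag{16}$$

The definition shows that $\phi$ is subadditive. For $n\le b$, take $j=\lfloor b/n\rfloor$ disjoint groups of $n$ summands of $S_b$, with maximizers $p_1,\dots,p_j$. These are independent and centered. The choice $h=\frac nb\sum_lp_l\in Z$ therefore gives $\phi(b)\ge\frac{jn}b\phi(n)\ge\frac12\phi(n)$. Together with subadditivity,

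$$\phi(n)\le(2+n/b)\,\phi(b)\qquad\text{for all }n. \tag{17}$$

### 10.3 Upper bound

Partition $1,\dots,H$ into blocks. Each communication time is a block, and so is each maximal run of other times.

Let $c(t,s)$ count the communication times strictly between $t$ and $s$. It depends only on the blocks containing $t$ and $s$, and $(K-I)_{ts}=P^{c(t,s)}$.

For fixed $t$ and $c$, the times $s$ with $c(t,s)=c$ form at most five blocks. Their expected total length is at most $1+2/\nu\le5b$. By (17),

$$\mathbb E\sum_{B:\ c(t,B)=c}\phi(|B|)\le15\,\phi(b). \tag{18}$$

For each node $i$ and block $B$, let $p_i(t)$, $t\in B$, be the maximizer associated with $\sum_{s\in B}\xi_i(s)$. Given the schedule, these vectors are centered and independent across pairs $(i,B)$. Apply (7) with $a=\Pi\xi+(I-\Pi)p$.

Since $\Pi$ commutes with $K\succeq0$, we have $\|a\|_K^2\le\|\Pi\xi\|_K^2+\|p\|_K^2$. The entries of $K$ within one pair $(i,B)$ sum to $|B|^2+|B|$. By (16) and (18),

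$$\mathbb E\|a\|_K^2\le2H\sigma^2+2m\,\mathbb E\sum_B|B|\phi(|B|)\le2H\sigma^2+30mH\phi(b).$$

The remainder is $\xi-a=(I-\Pi)(\xi-p)$. Using $\kappa^2\le\chi\le\phi(1)\le2\phi(b)$,

$$\mathbb E|\xi-a|_{\mathcal D}\le2mH(\chi+\kappa^2)\le8mH\phi(b).$$

The operator $K-I$ sees only block sums. Again by (16) and (18),

$$\mathbb E|(K-I)(\xi-a)|_{\mathcal D}\le\frac m2\sum_t\mathbb E\sum_B\|P^{c(t,B)}-\Pi\|_1\,\phi(|B|)\le\frac{15}2mH\tau\phi(b).$$

Substituting the last three displays into (7) completes the proof. ∎

## 11 Proof of Proposition 3

The definition gives $2\chi-\kappa^2\le\phi(1)\le2\chi$, and $\kappa^2\le\chi$.

Split $S_b=S'+S''$, where $S'$ is the projection onto the top $b$ eigenvectors of $\Sigma$. The maximum in $\phi(b)$ is at most $\|S'\|^2/b+2|S''|_{\mathcal D}$. Taking expectations and using Cauchy–Schwarz gives (3).

*Dense features.* By (5), $|u|_{\mathcal D}\ge\|\Sigma^{1/2}u\|/\sqrt3$. Hence $Z$ contains the vector with coordinates $h_j=c_j\sqrt{s_j/3}\,\operatorname{sign}((S_b)_j)$ whenever $\sum_jc_j^2\le1$. Also $\mathbb E|(S_b)_j|\ge\sqrt{bs_j/3}$. If in addition $0\le c_j\le b^{-1/2}$, then

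$$\phi(b)\ge\sum_j\Big(\tfrac23\sqrt b\,c_js_j-\tfrac13bc_j^2s_j\Big)\ge\tfrac13\sqrt b\sum_jc_js_j .$$

Let $a_1=\sum_{j\le b}s_j$ and $a_2=(b\sum_{j>b}s_j^2)^{1/2}$. Taking $c_j=b^{-1/2}\mathbf 1\{j\le b\}$ gives $\phi(b)\ge a_1/3$. If $a_2>a_1$, take $c_j=(\sqrt b\,s_j/a_2)\mathbf 1\{j>b\}$. This choice is admissible because $s_j\le a_1/b$ for $j>b$, and it gives $\phi(b)\ge a_2/3$.

*One-hot features.* Here $Z=\prod_j[-s_j,s_j]$, so $\phi$ is a sum over coordinates. The $j$th term is at most

$$\min\{\mathbb E(S_b)_j^2/b,\ 2s_j\mathbb E|(S_b)_j|\}\le\min\{s_j,\,2bs_j^2\}.$$

Let $a=\min\{bs_j,\sqrt{bs_j}\}$. By (5), $\mathbb E|(S_b)_j|\ge a/2$. The choice $h_j=a\operatorname{sign}((S_b)_j)/(2b)$ then gives at least $a^2/(4b)=\frac14s_j\min\{1,bs_j\}$. ∎

## 12 Proof of Theorem 4

### 12.1 Upper bound

Use (7) with $a(t)=P^n\xi(t)$, for which $\mathbb E\|a\|_K^2=2mH\sigma^2q_{2n}$.

At each time, $K(\xi-a)$ is a sum of four terms, coming from $A$, $A^\top$ and two copies of $I$. Each is a finite sum $\sum_sM_s\xi^{(s)}$ with $M_s=P^s(I-P^n)$ and independent time slices $\xi^{(s)}$. Over any set of indices, the triangle and Cauchy–Schwarz inequalities give

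$$\frac1m\mathbb E\Big|\sum_sM_s\xi^{(s)}\Big|_{\mathcal D}\le\min\Big\{\chi\sum_s\|M_s\|_1,\ \|\Sigma\|_F\Big(\frac1m\sum_s\|M_s\|_F^2\Big)^{1/2}\Big\}.$$

The indices $s<n$ contribute at most $\min\{2n\chi,\|\Sigma\|_F\sqrt{G_n}\}$.

For $\lambda\in[0,1]$ we have $\sum_{s\ge n}\lambda^{2s}(1-\lambda^n)^2\le n\lambda^{2n}$. So the indices $s\ge n$ contribute at most $\|\Sigma\|_F\sqrt{nq_{2n}}$. This is at most $\|\Sigma\|_F\sqrt{G_n}$, and by (1) it is also at most $n\chi+q_{2n}$.

Theorem 1(a) and $q_{2n}\ge1/m$ now give (4).

### 12.2 A lower bound without $\Lambda$

Put $\omega_n=\frac1m\mathbb E|\sum_{s<n}P^s\xi^{(s)}|_{\mathcal D}$. In Section 9.5 the entries of $g$ lie in $2\theta Z$. Thus (14) with $H=n$ gives $2u_t\ge\omega_n-2\theta n\kappa^2$ for $t>n$. Choosing $\theta=\min\{1/2,\ \omega_n/(4n\kappa^2)\}$ in (13) yields

$$\mathcal E\ge\frac1{16}\min\Big\{\omega_n,\ \frac{\omega_n^2}{n\kappa^2}\Big\}. \tag{19}$$

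### 12.3 Tori

The eigenvalue at Fourier frequency $\vartheta\in[-\pi,\pi)^k$ is $1-\frac1{2k}\sum_j(1-\cos\vartheta_j)$. Summing its powers gives the standard estimate $q_s\asymp1/m+(1+s)^{-k/2}$. Hence $G_n\asymp n/m+\Gamma_n$, where $\Gamma_n$ is $\sqrt n$, $\log(2n)$ or $1$ for $k=1$, $k=2$ or $k\ge3$.

Both distributions have $\|\Sigma\|_F=d^{-1/2}$ and $\kappa^2\le1/d$. Let $f$ be the reciprocal of the tabulated value. We must show $\mathcal E\asymp1/m+f$, and Theorem 1(b) already gives $\mathcal E\gtrsim1/m$.

*Dense features.* Take $n=\lceil df\rceil$, so that $\sqrt{\Gamma_n/d}\asymp n/d\asymp f$. Then $q_{2n}\le G_n/n\lesssim1/m+f$ and $\sqrt{G_n/d}\lesssim\sqrt{f/m}+f$. So (4) gives the upper bound. By (5), $\omega_n\ge\sqrt{G_n/(3d)}\gtrsim f$, and (19) gives the lower bound.

*One-hot features.* Take $n=\lceil d^{2/(k+2)}\rceil$, so that $n^{-k/2}\asymp n/d\asymp f$. Since $\chi=1/d$, (4) gives the upper bound.

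For the lower bound we may assume $1/m\le f$. In $\omega_{2n}$ keep only the terms $n\le s<2n$, which by Jensen's inequality can only decrease it. Each coordinate at each node is then a sum of independent symmetric variables. They are bounded by $\max_{i,j}(P^s)_{ij}\le q_s\lesssim f$, because $P^s$ is positive semidefinite with constant diagonal. Their total variance is $\frac1d\sum_{n\le s<2n}q_{2s}\asymp f^2$. By (5), $\omega_{2n}\gtrsim f$, and (19) finishes the proof. ∎

## 13 Proof of Proposition 5

The upper bounds follow from (2), Theorem 2 and Proposition 3. For the dense features we also have $\mathcal E_T\le C_0/\sqrt d$ for large $T$, with $C_0$ absolute.

Put $a=32C_0+8$, $p=\frac12\mathbb P(\mathcal N(0,1)>a)$ and $c=p/8$. Let $X_d$ be a sum of $d$ independent signs divided by $\sqrt d$. Choose $d_0$ so that $\mathbb P(X_d>a)\ge p$ for $d\ge d_0$.

The label selects one of two losses with equal probability. The first is $\epsilon u$. The second is $cyu+(yu)_-$, where $y$ is the sign of the first coordinate of $x$ and $(\cdot)_-$ is the negative part. The expected loss is nonnegative and vanishes at zero, so $w^*=0$.

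Let $M=y\langle U_i(t),x\rangle$, where $x$ is fresh and $(i,t)$ is uniform on $[m]\times[T]$. Probabilities and expectations below include $(i,t)$. We make three observations.

1. The second loss is positively homogeneous and at least $\frac12(yu)_-$. Hence $\mathbb EM_-\le4\mathcal E_T\le4C_0/\sqrt d$.

2. The average of all gradients up to time $T$ is $-\bar w(T+1)$, which tends to zero in $L^2$ by (11). The mean of its first coordinate is at most $(c-\mathbb P(M<0))/(2\sqrt d)$. Hence $\mathbb P(M<0)\le c+o(1)$.

3. For $t\ge2$, (8) gives $M=M_0-y\langle v_i(t-1),x\rangle$, where $M_0$ does not depend on the examples at time $t-1$. With probability $1/2$, node $i$ drew the linear loss at that time. In that case the last term is distributed as $X_d/\sqrt d$, independently of $M_0$.

The last two observations give $\frac p2\mathbb P(M_0\le a/\sqrt d)\le c+o(1)$. So $\mathbb P(M_0>a/\sqrt d)\ge1/2$ for large $T$. The third observation then gives $\mathbb EM_+\ge a/(8\sqrt d)$. With the first, $\mathbb EM\ge1/\sqrt d$ for all large $T$.

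Finally, $J(w)-J(0)\ge\frac c2\mathbb E[y\langle w,x\rangle]$, and the right side is linear in $w$. Substitute $\hat w_i(T)=\frac1T\sum_{t=2}^TU_i(t)/(t-1)$ and sum by parts. The mean error is at least $(c/2-o(1))\log T/(T\sqrt d)$. ∎

## 14 Proof of Proposition 6

Lemma 7 still applies, since it used only bounded gradients and the independence of the schedule. Let $\mathcal D_i$ be the feature law of shard $i$, and let bars denote node averages.

Draws from two given shards, possibly equal, select the same example with probability at most $m/N$. Otherwise they form a uniformly random pair of distinct examples. Their mean absolute inner product is therefore at most $\chi'=2\chi+m\sigma^2/N$.

We have $(I-\Pi)(Av)(t)=\sum_{s<t}(P^{c(t,s)}-\Pi)v(s)$, and each value of $c(t,s)$ occurs at most $1/\nu$ times in expectation. Since $|v_j(s)|_{\mathcal D_i}\le|x_j(s)|_{\mathcal D_i}$,

$$\frac1m\sum_i\mathbb E|U_i(t)-\bar U(t)|_{\mathcal D_i}\le\eta_t:=\frac{\tau\chi'}\nu+[\Delta(t)].$$

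The same bound holds with $\mathcal D$ in place of $\mathcal D_i$.

Given the split and the past, the mean $h$ of $\bar v(t)$ lies in $Z$ and satisfies

$$\langle h,\bar w-w^*\rangle\ge F(\bar w)-F(w^*)-\frac2m\sum_i|w_i-\bar w|_{\mathcal D_i}.$$

The conditional variance of $\bar v(t)$ is at most $\sigma^2/m$. Put $B(w)=F(w)-F(w^*)+\langle w^*,w-w^*\rangle\ge0$. Squaring $\bar z(t+1)=\bar z(t)-\bar v(t)-w^*$ and summing gives, for every $H$,

$$\mathbb E\|\bar z(H+1)\|^2+2\sum_{t\le H}(t-1)\,\mathbb EB(\bar w(t))\le H\Big(\frac{\sigma^2}m+4\kappa^2\Big)+4\sum_{t\le H}\eta_t .$$

At each time,

$$\frac1m\sum_iJ(w_i)-J(w^*)\le B(\bar w)+\frac12\|\bar w-w^*\|^2+\frac1m\sum_i|w_i-\bar w|_{\mathcal D}+\frac{\|(I-\Pi)W\|^2}{2m}.$$

Multiply by $t-1$ and average over $t\le T$. The preceding display bounds the first two terms, $\eta_t$ bounds the third, and Lemma 7 bounds the fourth. Since $\kappa^2\le\chi$ and $\tau\ge1$, the claim follows. ∎
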